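# Reifying Bounds Arc Consistency: An Exact Crisp Model and Tight Bounds on the Number of Cost Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted CSP can be passed to a crisp solver by giving each cost function a cost variable. Zytnicki, Gaspin, de Givry, and Schiex introduced the soft bounds arc consistencies BAC and BAC$^\varnothing$, and proved that BAC$^\varnothing$ is stronger than bounds consistency on this reified model. We study how far their separation extends.

It does not extend to all small crisp models. If a cost variable may store a cost plus a multiple of a decision variable, then $2r+1$ cost variables per function of arity $r$, tied by linear inequalities, make bounds consistency compute exactly the BAC$^\varnothing$ closure.

It does extend to all small models that read costs only through constraints $c=w(y)$, whatever their auxiliary variables and side constraints. Consider binary networks with a unary cost function on each variable, domain size $d$ and upper bound $k$. For bounds consistency on such a model to detect the failures of BAC, $\Theta(\min(d,k))$ cost variables per binary function are necessary and sufficient. Search with $L$ leaves divides the lower bound by at most $L$. For functions lying on a cycle, the bound also holds for domain consistency. We further give bounds, tight up to constant factors, on the worst-case search needed by the standard reified model and, for large domains and costs, on the number of cost variables needed to approximate BAC.

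## 1. Introduction

In the Weighted Constraint Satisfaction Problem (WCSP), one minimizes a sum of local cost functions. A dedicated solver filters these functions with soft local consistencies such as AC* (Larrosa, 2002). A crisp solver instead *reifies* them: each function receives a cost variable, and one constraint bounds the sum of these variables (Petit, Régin, & Bessière, 2000).

For very large domains, Zytnicki, Gaspin, de Givry, and Schiex (2009) defined bounds arc consistency (BAC) and its strengthening BAC$^\varnothing$. Both store a number of integers that does not depend on the domain size $d$. Their Proposition 6.6 states that BAC$^\varnothing$ is stronger than bounds consistency on the reified network. They attribute the gap to the fact that bounds consistency examines one constraint at a time.

That comparison concerns a single crisp model. A modeler could add variables, post redundant constraints, or reify a function several times. Does the advantage of BAC survive, and what does it cost to remove it?

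Section 3 shows that examining one constraint at a time is no obstacle. We replace costs $w_S$ by *sheared* costs $w_S\pm kx_i$, where $k$ is the finite upper bound of the network. Bounds consistency on the resulting model coincides with BAC$^\varnothing$, and the number of variables is independent of $d$ and $k$.

The next sections show that ordinary cost variables cannot achieve this. The lower bounds are unconditional. They apply to models that depend on the costs only through copies of the usual reified constraint.

- Matching BAC by bounds consistency takes $\Theta(\min(d,k))$ copies of each binary function whose variables carry unary functions (Section 4). When $k\ge d$, this is the order of memory used by AC*, which BAC was designed to avoid.
- On networks of $n$ variables that BAC$^\varnothing$ refutes without search, the standard reified model needs $\Theta(nd)$ leaves in the worst case, even with optimal branching. The hard networks have $k=\Theta(nd)$ (Section 5).
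- At maximum degree $\Delta\ge3$, and for large enough domains and costs, proving the bound of BAC within a factor $1+\varepsilon\le 2$ by domain consistency takes $\Theta(\varepsilon^{-1}\log\Delta)$ copies per function in the worst case (Section 6).

## 2. Definitions and Notations

Intervals are intervals of integers. For a condition $\varphi$, the number $[\varphi]$ is 1 if $\varphi$ holds and 0 otherwise.

### 2.1 Constraint Networks

A *support* of a value on a crisp constraint is an allowed tuple that uses this value and lies in the current domains. The constraint is *domain consistent* if every value of its variables has a support. With interval domains, it is *bounds consistent* if both bounds of each of its variables have one. Enforcing either property yields the largest consistent subdomains, or a *wipe-out* if there are no nonempty ones.

### 2.2 Weighted Constraint Networks

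A weighted constraint network (WCN) $\mathcal P$ has variables $x_1,\dots,x_n$ with domain $[1,d]$, an integer $k\ge1$, and $e$ cost functions $w_S:[1,d]^S\to[0,k]$. The scopes $S$ are distinct nonempty sets of at most $r$ variables, and every variable belongs to some scope. The *degree* of a variable is the number of scopes containing it. The *skeleton* of $\mathcal P$ consists of $n$, $d$, $k$ and the scopes.

The cost of an assignment is the sum of its costs over all scopes. A *solution* is an assignment of cost less than $k$. A *hard* constraint has costs 0 and $k$ only.

A *box* $B$ is a product of nonempty intervals $[l_i,u_i]\subseteq[1,d]$. We write $B[i\leftarrow v]$ for $B$ with $x_i$ fixed to $v$, and $\mu_S(B)$ for the minimum of $w_S$ on $B$.

**Definition 2.1 (Zytnicki et al., 2009)** *A box $B$ is BAC iff, for every $i$ and every $v\in\{l_i,u_i\}$,*
$$\sum_{S\ni x_i}\mu_S(B[i\leftarrow v])<k .$$
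*It is BAC$^\varnothing$ iff the same holds with the sum taken over all scopes.*

Enforcement deletes violating bounds. It ends with the largest box that has the property, called the *closure*, or with a wipe-out. A network wiped out by BAC is also wiped out by BAC$^\varnothing$, and has no solution.

The original definition of BAC$^\varnothing$ moves $\mu_S(B)$ from each $w_S$ to a constant $w_\varnothing$, initially 0, and tests the bounds on $w_\varnothing$ plus the residual costs. This gives the sum above, with $w_\varnothing=\sum_S\mu_S(B)$.

**Definition 2.2 (Petit et al., 2000)** *The crisp network $\mathrm{reify}(\mathcal P)$ has the variables $x_i$ and one cost variable $c_S$ per scope. Its constraints are $c_S=w_S(x_S)$ for each $S$, and $\sum_Sc_S<k$.*

In our constructions, a function that is not mentioned is zero. In a function that is mentioned, unspecified entries cost $k$. We will often use the fact that, in a BAC box, two variables joined by a hard equality have the same lower bound.

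## 3. BAC$^\varnothing$ as Crisp Bounds Consistency

The lower bound of $c_S$ records the minimum of $w_S$ on the whole box, whereas BAC needs its minimum on a face of the box. Adding a steep linear term moves the minimum to that face.

**Definition 3.1** *The crisp network $\mathrm{shear}(\mathcal P)$ has the variables $x_i$, a variable $c_S\in[0,k]$ for each scope, and two variables $z^+_{S,i},z^-_{S,i}\in[-kd,k(d+1)]$ for each $x_i\in S$. Its constraints are, for both signs,*
$$c_S=w_S(x_S),\qquad z^\pm_{S,i}=w_S(x_S)\pm kx_i, \tag{1}$$
*and, for each $i$, the two linear inequalities*
$$\sum_{S\not\ni x_i}c_S+\sum_{S\ni x_i}\bigl(z^\pm_{S,i}\mp kx_i\bigr)<k. \tag{2}$$

Each equation in (1) is one constraint of arity $|S|+1$. In (2), the occurrences of $x_i$ are collected in a single term. Given (1), every inequality (2) says that the total cost is less than $k$. So the model has the same solutions as $\mathcal P$.

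**Example 3.2** In Example 6.4 of Zytnicki et al., $k=2$ and two functions take the costs $(1,0,2,1)$ and $(1,2,0,1)$ on the four values of $x_1$. The reified network is bounds consistent, although there is no solution. The two variables $z^+$ of $x_1$, say $z$ and $z'$, take the values $(3,4,8,9)$ and $(3,6,6,9)$. Inequality (2) reads $z+z'-4x_1\le1$. From $z+z'\ge6$ we get $x_1\ge2$. This gives $z+z'\ge10$, hence $x_1\ge3$. Two more steps wipe out the domain.

**Proposition 3.3 (Exact simulation)** *A box is BAC$^\varnothing$ iff it extends to nonempty bounds consistent domains of $\mathrm{shear}(\mathcal P)$. Hence, from any initial box, both consistencies wipe out or both give the same domains to the $x_i$. In the second case, the lower bounds of the $c_S$ add up to $w_\varnothing$. All this remains true if $=$ is replaced by $\ge$ in (1).*

**Proof:** We treat the sign $+$. The sign $-$ is symmetric, with $l_i$ and $u_i$ exchanged. A tuple with $t_i>l_i$ satisfies $w_S(t)+kt_i\ge kl_i+k$, and no cost exceeds $k$. Therefore
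$$\min_{t\in B}\bigl(w_S(t)+kt_i\bigr)=kl_i+\mu_S(B[i\leftarrow l_i]). \tag{3}$$

Suppose that $B$ extends to bounds consistent domains. The lower bounds of the cost variables have supports on (1). So the lower bound of $c_S$ is at least $\mu_S(B)$, and that of $z^+_{S,i}$ is at least (3). A support of $l_i$ on (2) then gives $\sum_S\mu_S(B[i\leftarrow l_i])<k$. Thus $B$ is BAC$^\varnothing$.

Conversely, let $B$ be BAC$^\varnothing$. Let $T_S$ be the set of tuples $t$ on $S$, within $B$, such that
$$w_S(t)+\sum_{S'\ne S}\mu_{S'}(B)<k. \tag{4}$$
If $v$ is a bound of $x_i\in S$, every minimizer of $w_S$ on $B[i\leftarrow v]$ belongs to $T_S$, because $\mu_{S'}(B)\le\mu_{S'}(B[i\leftarrow v])$. So does every minimizer of $w_S$ on $B$.

Give each cost variable of $S$ the smallest interval containing the values that its expression in (1) takes on $T_S$. The constraints (1) are then bounds consistent, with $=$ or with $\ge$. The lower bound of $c_S$ is $\mu_S(B)$, and that of $z^+_{S,i}$ is (3).

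By Definition 2.1, inequality (2) holds when $x_i=l_i$ and all cost variables are at their lower bounds. It still holds when $x_i$ is raised to $u_i$. It remains to support the upper bounds of the cost variables.

Set $x_i=u_i$, so that the left side of (2) has one term per scope, either $c_S$ or $z^+_{S,i}-ku_i$. When its variable is at its lower bound, the term of $S$ is at most $\mu_S(B)$. When its variable is at its upper bound, the term is at most $w_S(t)$ for some $t\in T_S$. By (4), we may raise any one cost variable to its upper bound, leave the others at their lower bounds, and satisfy (2).

This proves the equivalence, so the two closures have the same box $B$. In the crisp closure, the lower bound of $c_S$ is at least $\mu_S(B)$ because it has a support. It is at most $\mu_S(B)$ because the closure contains the domains just built. $\square$

The model has at most $n+(2r+1)e$ variables. Its large cost domains do not increase the number of propagation rounds. Indeed, suppose that a round revises all of (1), then all of (2), and changes no $x_i$. By the first part of the proof, the box is BAC$^\varnothing$. So the $x_i$ reach their final domains within $nd$ rounds, whatever $k$ is.

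## 4. Models with Ordinary Cost Variables

One may hope to keep the usual constraint $c_S=w_S(x_S)$ and obtain the same filtering from side constraints, for example by posting $z=c_S+kx_i$ separately. We now show that no side constraints achieve this with few cost variables.

### 4.1 Models and Refutations

**Definition 4.1** *A* model *$M$ for a skeleton consists of variables with finite integer domains, arbitrary* side constraints, *and* links. *A link of scope $S$ involves distinct variables $y_1,\dots,y_{|S|}$ and a cost variable of its own. For a WCN $\mathcal P$ on the skeleton, it allows the tuples*
$$\{(t,w_S(t)) : t\in[1,d]^S\}\ \cup\ E,$$
*where $E$ is a fixed set of tuples, possibly empty. Nothing else depends on the costs. The resulting crisp network is $M(\mathcal P)$. The model is* sound *if $M(\mathcal P)$ has a solution whenever $\mathcal P$ has one.*

The set $E$ allows a link to be switched off. We write $m_S$ for the number of links of scope $S$. The model $\mathrm{reify}$ has $m_S=1$.

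We let the solver reason perfectly on the conjunction of all side constraints, and branch on any condition.

**Definition 4.2** *A* refutation *of $M(\mathcal P)$ is a finite tree whose nodes carry sets of assignments. The root carries all solutions of the side constraints, and the leaves carry $\varnothing$. An inner node with set $A$ is of one of two kinds.*

- *A* branching *node has children whose sets have union $A$.*
- *A* filtering *node selects a link and has one child. Its input domains are the projections of $A$ on the single variables of the link. Its output domains are obtained by enforcing domain consistency on that link. The child keeps the assignments of $A$ that respect the output domains.*

*This is* domain filtering. *In* bounds filtering, *the inputs are the smallest intervals containing the projections, and bounds consistency is enforced.*

Filtering is monotone in the domains. So an ordinary search tree that maintains domain or bounds consistency gives a refutation with as many leaves. Propagation without search corresponds to one leaf.

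A link *excludes* a tuple on a root-to-leaf branch if, at some filtering node for this link on the branch, the tuple lies in the input domains but not in the output domains. A tuple allowed by the link is never excluded.

**Lemma 4.3** *Fix a refutation of $M(\mathcal P)$, and let $M(\mathcal P')$ have a solution. Then some link excludes a tuple that it allows in $M(\mathcal P')$ but not in $M(\mathcal P)$.*

**Proof:** The solution satisfies the side constraints, so it belongs to the root. Follow it down the tree until it disappears. This happens at a filtering node, which excludes its restriction to the selected link. That restriction is allowed in $M(\mathcal P')$. Being excluded, it is not allowed in $M(\mathcal P)$. $\square$

Two tuples *block each other* on a link if the smallest domains containing both are consistent for the link. For bounds filtering, these domains are intervals and consistency means bounds consistency.

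**Lemma 4.4** *A link cannot exclude, on one branch, two tuples that block each other.*

**Proof:** The input domains of a link shrink along a branch. If both tuples were excluded, both would lie in the input of the first node that excludes one of them. Its output consists of the largest consistent subdomains of the input, so it would contain both tuples. $\square$

### 4.2 The Number of Cost Variables

**Proposition 4.5 (Lower bound)** *Let $M$ be a sound model that refutes, with at most $L$ leaves, every WCN on its skeleton that BAC wipes out.*

1. *With bounds filtering, $m_SL\ge\min(\lceil d/2\rceil,k)$ for every scope $S$ containing two variables $x,y$ that have unary scopes.*
2. *With domain or bounds filtering, $m_SL\ge\min(d,k)$ for every scope $S=\{x,y\}$ that lies on a cycle of binary scopes, provided that $x$ has a unary scope.*

**Proof:** In each case we build a network that BAC wipes out, together with tuples $h_1,\dots,h_N$ that pairwise block each other on every link of $S$. For each $j$, lowering one entry of $w_S$ by 1 will create a solution, with $h_j$ as the only new tuple. By Lemma 4.3, each $h_j$ is excluded by some link of $S$ on some branch. By Lemma 4.4, these $N$ pairs (link, branch) are distinct. Hence $m_SL\ge N$.

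*Case 2.* Let $N=\min(d,k)$. Put hard equalities on the other scopes of the cycle. For $v,v'\le N$, set
$$w_x(v)=k-v,\qquad w_S(v,v')=v'-1+[v=v'].$$
In a BAC box, $x$ and $y$ would have a common lower bound $v\le N$. But $w_S(v,v')\ge v$ for all $v'\ge v$, so the test of $x=v$ reaches $k$. Thus BAC wipes out the network.

Lowering $w_S(v,v)$ by 1 creates an assignment of cost $k-1$, and the new tuple is $h_v=(v,v,v-1)$. For $v\ne v'$, the allowed tuples $(v,v',v'-1)$ and $(v',v,v-1)$ together use exactly the values of $h_v$ and $h_{v'}$. So $h_v$ and $h_{v'}$ block each other, for either filtering.

*Case 1.* Let $N=\min(\lceil d/2\rceil,k)$. The function $w_S$ will depend only on $x$ and $y$. In all tuples below, any other variable of $S$ takes the value 1. For $1\le j\le N$, set
$$w_x(2j-1)=k-j,\qquad w_y(2j-1)=0,\qquad w_S(2j-1,2j-1)=j.$$
For $1\le j<N$, set
$$w_S(2j,2j)=j-1,\qquad w_S(2j+1,2j)=w_S(2j,2j+1)=j.$$

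In a BAC box, the unary costs would force the lower bounds $l_x,l_y$ to be odd and less than $2N$. An odd row of $w_S$ has no entry below $k$ to the right of the diagonal, so $l_y\le l_x$. By symmetry, $l_x=l_y=2j-1$ for some $j$. The test of $x=2j-1$ then reaches $(k-j)+j=k$. Thus BAC wipes out the network.

Lowering $w_S(2j-1,2j-1)$ by 1 creates a solution, and the new tuple is $h_j=(2j-1,2j-1,j-1)$. For $j<j'$, the smallest intervals containing $h_j$ and $h_{j'}$ form $[2j-1,2j'-1]^2\times[j-1,j'-1]$. The three lower bounds are supported by
$$(2j-1,\,2j-1,\,j)\quad\text{and}\quad(2j,\,2j,\,j-1).$$
The three upper bounds are supported by
$$(2j'-1,\,2j'-2,\,j'-1)\quad\text{and}\quad(2j'-2,\,2j'-1,\,j'-1).$$
So $h_j$ and $h_{j'}$ block each other. $\square$

These networks do not depend on $M$. The bound therefore holds even for a model tailored to one of them, provided that it stays sound when a single cost is lowered by 1.

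**Proposition 4.6 (Upper bound)** *Every skeleton has a sound model with $m_S\le1+r\min(d,2k)$ on which bounds consistency wipes out whenever BAC$^\varnothing$ does.*

**Proof:** We give two models. Both contain the $x_i$ and the links $c_S=w_S(x_S)$. We show that, in any nonempty bounds consistent domains, the box $B$ of the $x_i$ is BAC$^\varnothing$. In such domains, all values of $c_S$ are at least $\mu_S(B)$.

*One link per value.* For $x_i\in S$ and $v\in[1,d]$, add a link with cost variable $c_{S,i,v}\in[0,k]$, in which $x_i$ is replaced by a new variable with domain $\{v\}$. Add the side constraints
$$x_i=v\ \Rightarrow\ \sum_{S\not\ni x_i}c_S+\sum_{S\ni x_i}c_{S,i,v}<k .$$
The model is sound. If $v$ is a bound of $x_i$, all values of $c_{S,i,v}$ are at least $\mu_S(B[i\leftarrow v])$. A support of $v$ on the side constraint gives the inequality of Definition 2.1.

*Two links per cost.* For $x_i\in S$ and $\theta\in[1,k]$, add a link in which $x_i$ is replaced by a new variable $y_{S,i,\theta}\in[1,d+1]$. Its cost variable has domain $[0,\theta-1]$, and $E$ consists of all tuples with $y_{S,i,\theta}=d+1$. Add the side constraints $y_{S,i,\theta}\ge x_i$ and
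$$\sum_{S\not\ni x_i}c_S+\sum_{S\ni x_i}\sum_{\theta=1}^k[y_{S,i,\theta}>x_i]<k .$$
A solution of $\mathcal P$ extends by taking $y_{S,i,\theta}=x_i$ if $w_S(x_S)<\theta$, and $y_{S,i,\theta}=d+1$ otherwise. So the model is sound.

In bounds consistent domains, the lower bound of $y_{S,i,\theta}$ exceeds $l_i$ whenever $\theta\le\mu_S(B[i\leftarrow l_i])$. A support of $l_i$ on the last constraint gives the required inequality. Mirror images of these links and constraints treat $u_i$. $\square$

**Corollary 4.7** *On a binary skeleton with a unary scope for each variable, $\Theta(\min(d,k))$ links per binary scope are necessary and sufficient for bounds consistency on a sound model to detect every wipe-out of BAC. The same holds for BAC$^\varnothing$.*

### 4.3 The Slope of the Shear

The same argument shows that, in the inequality form of (1) and for large $d$, a constant number of cost variables requires a slope of order $k$.

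**Proposition 4.8** *In Case 2 of Proposition 4.5, replace the equation of each link of $S$ by an inequality $z\ge w_S(v,v')+\alpha v+\beta v'$. The integers $\alpha,\beta$ may depend on the link, and $|\alpha|\le\Lambda$ for an integer $\Lambda\ge0$. Then $m_SL\ge\min(d,\lceil k/(2\Lambda+1)\rceil)$.*

**Proof:** Lemmas 4.3 and 4.4 apply unchanged. Let $N$ be the claimed bound, and let $\gamma_v=\Lambda(N-1)+(\Lambda+1)(v-1)$. Then $\gamma_v\le k-1$ for $v\le N$. Keep the hard equalities and set, for $v,v'\le N$,
$$w_x(v)=k-1-\gamma_v,\qquad w_S(v,v')=(\gamma_v+1)\,[v\le v'].$$
BAC wipes out this network as before. Lowering $w_S(v,v)$ by 1 creates a solution. The only new tuple of a link is $(v,v,z_v)$, where $z_v=\gamma_v+(\alpha+\beta)v$.

Let $v<v'$. The tuple $(v',v,z_v)$ is allowed because $\alpha(v'-v)\le\gamma_v$. The tuple $(v,v',z_{v'})$ is allowed because $(\Lambda+1+\alpha)(v'-v)\ge1$. So the new tuples of a link pairwise block each other, and we conclude as in Proposition 4.5. $\square$

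## 5. Comparison of Search Trees

We return to the standard model. Zytnicki et al. remark that shaving (Lhomme, 1993) would give it a filtering related to BAC$^\varnothing$. The first statement below quantifies their remark. The second shows that, in the worst case, no branching scheme beats shaving by more than a constant factor.

**Proposition 5.1**

1. *If a search tree that splits intervals and maintains BAC$^\varnothing$ refutes $\mathcal P$ with $L$ leaves, then $\mathrm{reify}(\mathcal P)$ has a refutation with bounds filtering and at most $ndL$ leaves.*
2. *For $n=3q$, $d\ge3$ and $k=q(d-1)$, there is a binary WCN $\mathcal P$ that BAC$^\varnothing$ wipes out, while every refutation of $\mathrm{reify}(\mathcal P)$ has at least $q(d-2)$ leaves, even with domain filtering.*

**Proof:** Whenever BAC$^\varnothing$ deletes a bound $v$ of $x_i$ from a box $B$, open a branch $x_i=v$. There the links raise each $c_S$ to at least $\mu_S(B[i\leftarrow v])$, and the branch fails. Each of the $L$ original branches has at most $nd$ deletions. This proves the first statement.

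For the second, take variables $x_g,x'_g,y_g$ for $1\le g\le q$, with hard equalities $x_g=x'_g$ and $x'_g=y_g$. For $g>1$, a hard constraint forbids only $(x_{g-1},x_g)=(d,1)$. On $\{x_g,y_g\}$, put
$$w_g(v,v')=v'-1+[1<v=v'<d].$$
The unary cost of $x_g=v$ is $k-(g-1)(d-1)-v$ for $1<v<d$. It is 0 for $v\in\{1,d\}$, except that $x_1=1$ and $x_q=d$ cost $k$.

Suppose that a BAC$^\varnothing$ box exists. The three variables of each group have the same lower bound. Let $g$ be the first group whose lower bound $v$ is less than $d$; it exists because $x_q=d$ is forbidden. Earlier groups are fixed to $d$, and $x_1=1$ is forbidden, so $v>1$. In the test of $x_g=v$, each earlier group contributes $d-1$ and $w_g$ contributes at least $v$. With the unary cost, the sum reaches $k$, a contradiction.

For $1\le g\le q$ and $1<v<d$, define an assignment $a(g,v)$ of $\mathrm{reify}(\mathcal P)$. Groups before $g$ take the value $d$, group $g$ takes $v$, and later groups take 1. All cost variables take their true values, except that the cost variable of $w_g$ takes $v-1$. The cost variables add up to $k-1$, so these $q(d-2)$ assignments belong to the root.

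The assignment $a(g,v)$ violates only the link of $w_g$, where its tuple is $(v,v,v-1)$. On that link, any other assignment of the family has a tuple $(v',v',v'-1)$ with $v'\ne v$. The two tuples block each other, as in Proposition 4.5. So a filtering node holding at least two assignments of the family loses none of them. By induction from the leaves, a node holding $s$ of them has at least $s$ leaves below it. $\square$

## 6. Approximating BAC with Few Cost Variables

A wipe-out by BAC certifies that every assignment costs at least $k$. We now ask which smaller bound can be certified when the number of links does not grow with $d$ or $k$.

**Definition 6.1** *Let $b\in[1,k]$. A model $M$* proves $b$ *if the following hold for every $\mathcal P$ on its skeleton.*

- *If $\mathcal P$ has an assignment of cost less than $b$, then $M(\mathcal P)$ has a solution.*
- *If BAC wipes out $\mathcal P$, then $M(\mathcal P)$ has a refutation with domain filtering and one leaf.*

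For $\Theta\subseteq[1,k]$, let $\lfloor\theta\rfloor_\Theta$ be the largest element of $\Theta\cup\{0\}$ that is at most $\theta$. Call sets $\Theta_1,\dots,\Theta_q$ *adequate* if, for all $\theta\in[0,k]^q$,
$$\sum_s\theta_s\ge k\ \Rightarrow\ \sum_s\lfloor\theta_s\rfloor_{\Theta_s}\ge b .$$
The next two lemmas show that $m$ links can round a cost function to $m$ levels and that, on large domains, they cannot do better in general.

**Lemma 6.2** *Give each scope a set $\Theta_S$, so that the sets of the scopes containing any one variable are adequate. Then a model with $m_S=|\Theta_S|$ proves $b$.*

**Proof:** For each $\theta\in\Theta_S$, create a link on new variables $y_{S,\theta,i}\in[0,d]$, one for each $x_i\in S$. Its cost variable has domain $[0,\theta-1]$, and $E$ contains only the zero tuple. Let $\theta^-$ be the predecessor of $\theta$ in $\Theta_S\cup\{0\}$. For each $i$, one side constraint requires that every $y_{S,\theta,i}$ belongs to $\{0,x_i\}$ and that
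$$\sum_{S\ni x_i}\ \sum_{\theta\in\Theta_S}(\theta-\theta^-)\,[y_{S,\theta,i}=0]<b .$$
An assignment of cost less than $b$ extends to a solution: each link copies $x_S$ if $w_S(x_S)<\theta$, and takes the zero tuple otherwise.

Suppose that domain consistency causes no wipe-out. Let $B$ be the smallest box containing the final domains of the $x_i$, and let $v$ be a bound of $x_i$. The nonzero values of each $y_{S,\theta,j}$ are values of $x_j$. So if $\theta\le\mu_S(B[i\leftarrow v])$, then $v$ is not a value of $y_{S,\theta,i}$. A support of $x_i=v$ on the side constraint therefore gives
$$\sum_{S\ni x_i}\lfloor\mu_S(B[i\leftarrow v])\rfloor_{\Theta_S}<b .$$
By adequacy, $B$ is BAC. $\square$

The *book with $q$ pages* is the skeleton with variables $x,x',y_1,\dots,y_q$ and scopes $\{x,x'\}$, $\{x,y_s\}$ and $\{x',y_s\}$. Its maximum degree is $q+1$.

**Lemma 6.3** *Let $d\ge(qmk+1)(k+1)^{q+1}$. If a model with at most $m$ links per scope proves $b$ on the book with $q$ pages, then there are adequate sets $\Theta_1,\dots,\Theta_q$, each of size at most $m$.*

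**Proof:** List the vectors of $[0,k]^q$ whose sum is at least $k$, and repeat the list $qmk+1$ times. This gives a sequence $\theta(1),\dots,\theta(V)$, whose indices we call *rows*. Identify the first $V(k+1)\le d$ values of $y_s$ with the pairs $(u,c)\in[1,V]\times[0,k]$, in lexicographic order.

Hard constraints require that $x=x'$, and that each $y_s$ is a pair with first component $x'$. On $\{x,y_s\}$, put, for each row $v$,
$$w_s\bigl(v,(u,c)\bigr)=\begin{cases}c&\text{if }u<v,\\ \max(c,\theta_s(v))&\text{if }u\ge v.\end{cases}$$
In a BAC box, $x$ and $x'$ would have a common lower bound $v\le V$, and the lower bound of each $y_s$ would be a pair with $u\ge v$. The test of $x=v$ would reach $\sum_s\theta_s(v)\ge k$. So BAC wipes out this network. Fix a refutation of it with one leaf.

For $c<\theta_s(v)$, let $h_s(v,c)$ be the tuple $(v,(v,c),c)$. Let $\gamma_s(v)$ be the least such $c$ for which no link of $\{x,y_s\}$ excludes $h_s(v,c)$. If there is none, let $\gamma_s(v)=\theta_s(v)$. We claim that every row satisfies
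$$\sum_s\gamma_s(v)\ge b. \tag{5}$$
Otherwise, set the entry $w_s(v,(v,\gamma_s(v)))$ to $\gamma_s(v)$ for every $s$. This creates an assignment of cost less than $b$, although no new tuple is excluded. That contradicts Lemma 4.3.

For a link $\lambda$ of $\{x,y_s\}$, define
$$\tau_\lambda(v)=\min\{\theta_s(u): u\le v,\ \lambda\text{ excludes }h_s(u,c)\text{ for some }c\},$$
with value $k+1$ if the set is empty. We claim that
$$\lambda\text{ excludes }h_s(v,c)\ \Rightarrow\ c<\tau_\lambda(v)\le\theta_s(v). \tag{6}$$
The second inequality is immediate. Since $c<\theta_s(v)$, the first can fail only if $\lambda$ also excludes some $h_s(u,c')$ with $u<v$ and $\theta_s(u)\le c$. In that case, the tuples $(u,(v,c),c)$ and $(v,(u,c'),c')$ are allowed. So the two excluded tuples block each other, contrary to Lemma 4.4.

There are at most $qm$ functions $\tau_\lambda$. Each is nonincreasing with values in $[1,k+1]$, so it changes at most $k$ times. Hence all of them are constant on some repetition of the list. Let $\Theta_s$ be the set of these constants for the links of $\{x,y_s\}$, with $k+1$ omitted.

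Let $v$ be a row of this repetition. If $\gamma_s(v)>0$, some link $\lambda$ excludes $h_s(v,\gamma_s(v)-1)$, and (6) gives $\gamma_s(v)\le\tau_\lambda(v)\le\theta_s(v)$. In all cases, $\gamma_s(v)\le\lfloor\theta_s(v)\rfloor_{\Theta_s}$. The repetition contains every vector of sum at least $k$, so the sets are adequate by (5). $\square$

**Proposition 6.4 (Quality of the bound)** *Let $\Delta\ge3$, $m\ge1$ and $\rho=\Delta^{1/m}$.*

1. *If $k\ge b+3(\rho-1)b$, every skeleton of maximum degree at most $\Delta$ has a model that proves $b$ with at most $m$ links per scope.*
2. *If $d\ge\Delta m(k+1)^{\Delta+1}$ and such a model exists for the book with $\Delta-1$ pages, then $k>b+\frac12(\rho-1)b-\Delta$.*

**Proof:** Let $\sigma=b/(\Delta-1)$, so that $(b+\sigma)/\sigma=\rho^m$.

For the first statement, let $a_j=\sigma(\rho^j-1)$, so that $a_0=0$ and $a_m=b$. Give every scope the set $\Theta=\{\lceil a_1\rceil,\dots,\lceil a_m\rceil\}$. An integer $\theta$ with $a_j\le\theta<a_{j+1}$ has $\lfloor\theta\rfloor_\Theta\ge a_j$, and hence
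$$\theta<\rho\lfloor\theta\rfloor_\Theta+(\rho-1)\sigma .$$
Suppose that at most $\Delta$ costs have a rounded sum less than $b$. Since $b\in\Theta$, each of them is less than $b$. Their true sum is therefore less than
$$\rho b+\Delta(\rho-1)\sigma\le b+3(\rho-1)b\le k.$$
The sets are adequate, and Lemma 6.2 applies.

For the second statement, let $q=\Delta-1$ and take the sets of Lemma 6.3. Applying adequacy to a vector with one entry $k$ and the others 0 shows that each $\Theta_s$ has an element at least $b$. Its elements below $b$ therefore cut $[0,b]$ into at most $m$ gaps. The ratios $(a'+\sigma)/(a+\sigma)$ over the gaps $[a,a']$ have product $\rho^m$. So some gap $[a_s,a'_s]$ satisfies
$$a'_s-a_s\ge(\rho-1)(a_s+\sigma).$$

Sort the indices $s<q$ by decreasing $a_s$. Let $I$ be the longest prefix with $\sum_{s\in I}a_s<b$. It is nonempty, and we claim that $\sum_{s\in I}(a_s+\sigma)\ge b/2$. If $I$ contains all $q-1$ indices, this follows from $(\Delta-2)\sigma\ge b/2$. Otherwise, the next $a_s$ is at most $\sum_{s\in I}a_s$ and would bring this sum to at least $b$, so the sum is at least $b/2$.

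Set $\theta_s=a'_s-1$ for $s\in I$, set $\theta_q=b-1-\sum_{s\in I}a_s$, and set the other entries to 0. The rounded sum is at most $b-1$. Adequacy then gives
$$k>\sum_s\theta_s=b-1+\sum_{s\in I}(a'_s-a_s-1)>b+\tfrac12(\rho-1)b-\Delta. \qquad\square$$

**Corollary 6.5** *Let $\Delta\ge3$, $0<\varepsilon\le1$, $b\ge\Delta/\varepsilon$ and $k=(1+\varepsilon)b$. For all large enough $d$, the least number of links per scope that suffices to prove $b$ on every skeleton of maximum degree at most $\Delta$ is $\Theta(\varepsilon^{-1}\log\Delta)$.*

**Proof:** By the first statement, any $m\ge\ln\Delta/\ln(1+\varepsilon/3)$ suffices. By the second, we need $(\ln\Delta)/m\le\rho-1<4\varepsilon$. $\square$

For $m=1$, Proposition 6.4 shows that, with large domains and costs, any model with one cost variable per function loses a factor of order $\Delta$ against BAC on the book.

## 7. Other Related Works

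The closest result is Proposition 6.6 of Zytnicki et al. (2009), which separates BAC$^\varnothing$ from one fixed model. Lee and Leung (2012) compare reification with soft consistencies that examine whole domains. We know of no earlier bound that covers all side constraints and counts the cost variables. Régin, Petit, Bessière, and Puget (2000) bring Max-CSP reasoning into a crisp solver through a global constraint that accesses all the soft constraints. In $\mathrm{shear}(\mathcal P)$, no constraint reads more than one cost function.

Adding linear terms that cancel in the total is the principle of Lagrangean decomposition (Guignard & Kim, 1987), which Bergman, Cire, and van Hoeve (2015) applied to propagation. There the multipliers are optimized for the instance. Ours are fixed, and serve to select a face of the box. Rosenbloom (1997) used a similar device, a dominant term that makes a function monotone, for real circuits. The links that can be switched off resemble the optional variables of Laborie and Rogerie (2008), and geometric rounding is a standard tool.

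Our blocking tuples are a form of the fooling sets of communication complexity (Kushilevitz & Nisan, 1997). Other lower bounds on propagation address different questions. Bessiere, Katsirelos, Narodytska, and Walsh (2009) use monotone circuits to rule out polynomial decompositions of some global constraints. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) show that deciding whether linear bounds propagation has a nonempty fixpoint is NP-complete. Berkholz and Verbitsky (2013) bound the time of propagation-based arc consistency algorithms.

## 8. Conclusions and Future Work

The advantage of BAC over reification comes from what the cost variables store. With $2r+1$ cost variables per function, $2r$ of them sheared, crisp bounds consistency is exactly BAC$^\varnothing$. With ordinary ones, on binary networks with unary costs, the number needed per function grows as $\min(d,k)$.

The lower bounds assume that costs are read only by filtering links. They do not cover models that merge cost functions or rewrite their formulas, nor solvers that learn generalized explanations from a link. Extending them to such learning is a natural next step. The lower bound of Section 6 uses domains exponential in the degree, and the case of smaller domains remains open. Finally, we have not measured running times, so the practical efficiency of the sheared model remains to be tested.

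## References

Bergman, D., Cire, A. A., & van Hoeve, W.-J. (2015). Improved constraint propagation via Lagrangian decomposition. In *Proc. of CP'15*.

Berkholz, C., & Verbitsky, O. (2013). On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077.

Bessiere, C., Katsirelos, G., Narodytska, N., & Walsh, T. (2009). Circuit complexity and decompositions of global constraints. In *Proc. of IJCAI'09*.

Bordeaux, L., Katsirelos, G., Narodytska, N., & Vardi, M. Y. (2011). The complexity of integer bound propagation. *Journal of Artificial Intelligence Research*, *40*. arXiv:1401.3887.

Guignard, M., & Kim, S. (1987). Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Mathematical Programming*, *39*.

Kushilevitz, E., & Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Laborie, P., & Rogerie, J. (2008). Reasoning with conditional time-intervals. In *Proc. of FLAIRS'08*.

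Larrosa, J. (2002). Node and arc consistency in weighted CSP. In *Proc. of AAAI'02*.

Lee, J. H. M., & Leung, K. L. (2012). Consistency techniques for flow-based projection-safe global cost functions in weighted constraint satisfaction. *Journal of Artificial Intelligence Research*, *43*. arXiv:1401.4605.

Lhomme, O. (1993). Consistency techniques for numeric CSPs. In *Proc. of IJCAI'93*.

Petit, T., Régin, J.-C., & Bessière, C. (2000). Meta-constraints on violations for over constrained problems. In *Proc. of ICTAI'00*.

Régin, J.-C., Petit, T., Bessière, C., & Puget, J.-F. (2000). An original constraint based approach for solving over constrained problems. In *Proc. of CP'00*.

Rosenbloom, A. (1997). Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, *61*.

Zytnicki, M., Gaspin, C., de Givry, S., & Schiex, T. (2009). Bounds arc consistency for weighted CSPs. *Journal of Artificial Intelligence Research*, *35*. arXiv:1401.3481.
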